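# Quantum Go-with-the-Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a random process that must be rewarded in each of $d$ consecutive rounds, an event whose probability may be exponentially small. Population methods handle such events at a cost governed by the imbalance $\kappa$ of Aldous and Vazirani. We give a quantum algorithm that estimates the probability to relative error $\varepsilon$, or samples a rewarded run to Hellinger distance $\varepsilon$, with $O(d\sqrt\kappa/\varepsilon)$ queries after a single calibration of $\tilde O(d^2\sqrt\kappa)$ queries. We prove that the first bound is optimal and that classical algorithms need its square. The algorithm never copies a state, so it also applies to quantum environments.

## 1 Introduction

Rare events are often reached through many stages, each of which eliminates some of the candidates. The standard remedy is to simulate a population, discard the runs that fail and duplicate the others. This is known as splitting (Kahn and Harris, 1951), go-with-the-winners (Aldous and Vazirani, 1994) or sequential Monte Carlo (Del Moral, 2004). Its cost does not involve the probability $p_d$ of passing all $d$ stages. It depends on an imbalance $\kappa$, which measures how unequal the prospects of the current candidates are.

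Quantum computing offers another way to select. Casalé, Di Molfetta, Kadri and Ralaivola (2020) put the action of an agent and the internal state of its environment in superposition, and amplify the rewarded pairs. Each action then comes out with probability proportional to its prior times its mean reward. This law limits their algorithm as a way of finding the best arm. It is, however, exactly the selection step of a population method, performed with no population.

We ask whether $d$ such steps can be chained so as to keep both the exponential gain of splitting and the quadratic gain of amplitude amplification. We know of no earlier algorithm that does so. Amplifying whole runs (Brassard et al., 2002) loses the first gain. Applying quantum mean estimation (Montanaro, 2015; Kothari and O'Donnell, 2023) to a classical population still pays for the entire population. The costs of estimating $p_d$ compare as follows.

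| Method | Queries | Quantum environments |
|---|---|---|
| Amplitude estimation on whole runs | $O(d/(\varepsilon\sqrt{p_d}))$, up to $d\kappa^{d/2}/\varepsilon$ | yes |
| Calibrated population | $O(d^2\kappa/\varepsilon^2)$ | no |
| Mean estimation on a population | $\tilde O(d^2\kappa/\varepsilon)$ | no |
| This paper | $O(d\sqrt\kappa/\varepsilon)+\tilde O(d^2\sqrt\kappa)$ | yes |

We answer the question positively with i) an algorithm that turns the $d$ rounds into a single round with constant reward probability, and ii) lower bounds showing that its leading term is optimal in $d$, $\kappa$ and $\varepsilon$ together.

Several of our tools come from earlier work. Walking up and down a weighted tree is due to Sinclair and Jerrum (1989), and Randall and Sinclair (2000) learn such weights level by level. Our operator is a quantum walk in the style of Belovs (2013) and Montanaro (2018). Section 4.3 reproduces the transducer technique of Belovs, Jeffery and Yolcu (2024), which Apers, Roland and Zhang (2026) apply to effective resistances. Section 4.5 uses the effective spectral gap argument of Lee et al. (2011).

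The closest algorithms for quantum environments are solvers for linear evolutions (Berry, 2014; Fang, Lin and Tong, 2023). Their bounds involve operator norms and the decay of the solution, or require a suitable rescaling to be supplied. Li (2025) replaces the condition number of a linear system by an instance-dependent quantity. Our contribution is to show that the imbalance alone controls both the walk and the search for its weights, and that the resulting leading term is tight.

Section 2 states the problem and recalls the classical strategy. Section 3 reviews quantum selection in one round. Section 4 derives the algorithm and the lower bounds, and Section 5 lists what remains open.

## 2 Go with the Winners

### 2.1 Sequential environments and the rare event problem

An environment produces internal states $y_1,\dots,y_d$ in a finite set $Y$. After a history $x$, the next state $y$ is drawn from an unknown law $\nu_x$, and the round earns a reward $f(x,y)\in\{0,1\}$. Any random action of the agent is included in $y$. A history is *winning* if all its rounds are rewarded.

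Let $P(x)$ be the probability of the history $x$. Let $p_t$ be the probability that the first $t$ rounds are rewarded, with $p_0=1$ and $p_d>0$. Let $a_t(x)$ be the same probability conditioned on $x$. For $0<\varepsilon\le1$ we consider two tasks.

- **Estimation.** With probability at least $2/3$, return $\tilde p$ such that $|\tilde p-p_d|\le\varepsilon p_d$.
- **Sampling.** Declare failure with probability at most $1/3$. Otherwise return a history whose law $\tilde\mu$ satisfies $\|\sqrt{\tilde\mu}-\sqrt\mu\|_2\le\varepsilon$, where $\mu$ is the law of a full history conditioned on winning.

For $1\le s\le t\le d$, the imbalance is
$$
\kappa_{s,t}=\frac{p_{s-1}}{p_t^2}\sum_{|x|=s}P(x)\,a_t(x)^2. \tag{1}
$$
It equals $\mathbb E[a_t(x)^2]/\mathbb E[a_t(x)]^2$ for a history $x$ of length $s$ conditioned on its first $s-1$ rounds being rewarded. We assume that bounds $\kappa_s\ge\max_{t\ge s}\kappa_{s,t}$ are known, and we set
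$$
\kappa=\max_s\kappa_s,\qquad S=\sum_{s=1}^d\sqrt{\kappa_s}\le d\sqrt\kappa .
$$
No mixing assumption is made. In particular, a bad draw may go unpunished for many rounds.

### 2.2 The population strategy

A *calibration* is a list $q_0=1,q_1,\dots,q_d$ with $p_t/2\le q_t\le2p_t$. Classically it is obtained from a pilot run.

> **Algorithm 1: Go with the winners**
>
> **Data:** a calibration and sizes $B_1,\dots,B_d$. Put $\lambda_s=B_s/q_{s-1}$.
>
> 1. Start with $\lambda_1$ empty histories.
> 2. For $s=1,\dots,d$, extend every history by one round and discard the unrewarded ones. If $s<d$, replace each survivor by $\lambda_{s+1}/\lambda_s$ copies, rounded at random.
> 3. Return the number of survivors divided by $\lambda_d$.

The output is unbiased, and the usual second-moment computation bounds its relative variance by $O(\sum_s\kappa_s/B_s)$. The best allocation takes $B_s$ of order $S\sqrt{\kappa_s}/\varepsilon^2$ and uses $O(S^2/\varepsilon^2)$ draws. We will obtain the square root of this cost.

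## 3 Selection by Amplitude Amplification

In the model of Casalé et al. (2020), an agent with prior $\pi$ and its environment prepare
$$
\sum_{x,y}\sqrt{\pi(x)\nu_x(y)}\,|xy\rangle=\cos\theta\,|\mathrm{bad}\rangle+\sin\theta\,|\mathrm{good}\rangle,
$$
where $|\mathrm{good}\rangle$ is the normalised rewarded part. Let $R$ be the reflection about this state, and let $Z$ flip the sign of rewarded pairs. Then $RZ$ rotates the plane of $|\mathrm{bad}\rangle$ and $|\mathrm{good}\rangle$ by $2\theta$. The weight of $|\mathrm{good}\rangle$ changes, but the vector itself does not. Measuring it returns $x$ with probability proportional to $\pi(x)$ times the mean reward of $x$.

The angle can also be measured. We use the following form of phase estimation (Brassard et al., 2002).

**Fact.** Let $Q$ rotate a plane by $2\theta$, with $\theta\in[0,\pi/2]$. From any unit vector of the plane, $n$ controlled uses of $Q$ and operations on an auxiliary register give $\tilde\theta$ such that $|\tilde\theta-\theta|\le\pi/n$ with probability at least $8/\pi^2$.

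For several rounds, one could use the amplified state of each round as the prior of the next. But round $t$ would call the preceding preparation about $\sqrt{p_{t-1}/p_t}$ times, and these factors multiply to $p_d^{-1/2}$. We will instead build another plane that contains the rewarded state, and in which the angle is ours to choose.

## 4 Quantum Go-with-the-Winners

### 4.1 The model

A quantum environment consists of unitaries $U_1,\dots,U_d$ and orthogonal projectors $\Pi_1,\dots,\Pi_d$ on a finite-dimensional space $\mathcal H$. We put $\Pi_0=|0\rangle\langle0|$. A *query* is a possibly controlled use of
$$
O_e=\sum_t|t\rangle\langle t|\otimes U_t,\qquad O_e^{-1},\qquad\text{or}\qquad O_f=\sum_t|t\rangle\langle t|\otimes(I-2\Pi_t).
$$
The unnormalised states before and after selection are
$$
\phi_0=\psi_0=|0\rangle,\qquad \phi_t=U_t\psi_{t-1},\qquad \psi_t=\Pi_t\phi_t,
$$
and $p_t=\|\psi_t\|^2$. Running the process backwards from round $t$ gives
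$$
\chi_{t,t}=\psi_t,\qquad \chi_{s,t}=\Pi_sU_{s+1}^\dagger\chi_{s+1,t}\quad(0\le s<t).
$$
By induction $\langle\chi_{s,t},\phi_s\rangle=p_t$, and so $\chi_{0,t}=p_t|0\rangle$. We define
$$
\kappa_{s,t}=p_{s-1}\|\chi_{s,t}\|^2/p_t^2. \tag{2}
$$
Then $\kappa_{s,t}\ge1$ by Cauchy–Schwarz, and $\kappa_{t,t}=p_{t-1}/p_t$.

The environments of Section 2 are a special case, with one register per round. Controlled on the history $x$, the unitary $U_t$ maps $|0\rangle$ in register $t$ to $\sum_y\sqrt{\nu_x(y)}|y\rangle$. The projector $\Pi_t$ checks that the first $t$ registers are winning and that the others are $0$. Since $a_t(x)=\sum_y\nu_x(y)a_t(xy)$, we get
$$
\chi_{s,t}=\sum_{|x|=s}\sqrt{P(x)}\,a_t(x)\,|x0\cdots0\rangle,
$$
so (2) agrees with (1). Also $\psi_d/\sqrt{p_d}=\sum_x\sqrt{\mu(x)}|x\rangle$.

Whenever we run the construction below on an odd number of rounds, we insert an idle first round with $U=I$ and $\Pi=\Pi_0$. Its imbalance is $1$ and the other imbalances are unchanged. We may therefore take $d$ even.

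### 4.2 From $d$ rounds to one

Put $U_{d+1}=I$ and $\phi_{d+1}=\chi_{d+1,d}=\psi_d$. Add a clock with values $0,\dots,d+1$, and call $|t\rangle\otimes\mathcal H$ *layer* $t$. Layers $0$ and $d+1$ form the *boundary*, and the others form the *interior*.

Given positive weights $\lambda_0,\dots,\lambda_{d+1}$, let
$$
J_t=\sqrt{\lambda_{t+1}/\lambda_t}\;U_{t+1}\Pi_t\qquad(0\le t\le d).
$$
The sum of layers $t$ and $t+1$ splits orthogonally into
$$
\mathcal A_t=\{|t\rangle\xi+|t+1\rangle J_t\xi:\xi\in\mathcal H\},\qquad
\mathcal B_t=\{|t+1\rangle\zeta-|t\rangle J_t^\dagger\zeta:\zeta\in\mathcal H\}.
$$
Let $R_t$ be $-1$ on $\mathcal B_t$ and $+1$ on its orthogonal complement. Reflections whose indices have the same parity act on disjoint pairs of layers. We set
$$
R_{\rm even}=\prod_{t\text{ even}}R_t,\qquad R_{\rm odd}=\prod_{t\text{ odd}}R_t,\qquad G=R_{\rm odd}R_{\rm even}.
$$

The operator $G$ costs $O(1)$ queries. Indeed, after $U_{t+1}$ is undone on layer $t+1$, the reflection $R_t$ acts on the clock alone, controlled by $\Pi_t$. It reflects about $\sqrt{\lambda_t}|t\rangle+\sqrt{\lambda_{t+1}}|t+1\rangle$ on the range of $\Pi_t$, and about $|t\rangle$ on its kernel. All indices of one parity are treated in superposition.

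Now consider the forward and backward vectors
$$
\Psi=\sum_{t=0}^{d+1}\sqrt{\lambda_t}\,|t\rangle\phi_t,\qquad
\Phi=\frac1{p_d}\sum_{t=0}^{d+1}\frac{(-1)^t}{\sqrt{\lambda_t}}\,|t\rangle\chi_{t,d}.
$$
By the recursions of Section 4.1, the part of $\Psi$ in layers $t,t+1$ lies in $\mathcal A_t$, and the corresponding part of $\Phi$ lies in $\mathcal B_t$. As $d$ is even, the even pairs cover all layers and the odd pairs cover exactly the interior. Writing $\partial$ and $\circ$ for the boundary and interior parts, we obtain
$$
G(\Psi_\partial+\Psi_\circ)=\Psi_\partial+\Psi_\circ,\qquad
G(\Phi_\partial+\Phi_\circ)=-\Phi_\partial+\Phi_\circ. \tag{3}
$$

Suppose that $q_0,\dots,q_{d-1}$ are known. For any $\Lambda>0$, choose
$$
\lambda_0=1,\qquad \lambda_s=\sqrt{\kappa_s}/q_{s-1}\quad(1\le s\le d),\qquad\lambda_{d+1}=\Lambda. \tag{4}
$$
Let $E$ be the plane spanned by $|\mathrm{in}\rangle=|0\rangle|0\rangle$ and $|\mathrm{out}\rangle=|d+1\rangle\psi_d/\sqrt{p_d}$. Define $\theta\in(0,\pi/2)$ by $\tan^2\theta=\Lambda p_d$. Then
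$$
\Psi_\partial=|\mathrm{in}\rangle+\tan\theta\,|\mathrm{out}\rangle,\qquad
\Phi_\partial=|\mathrm{in}\rangle-\cot\theta\,|\mathrm{out}\rangle .
$$
These two vectors are orthogonal and have norm at least $1$. The interior parts satisfy
$$
\|\Psi_\circ\|^2=\sum_{s=1}^d\lambda_sp_{s-1}\le2S,\qquad
\|\Phi_\circ\|^2=\sum_{s=1}^d\frac{\kappa_{s,d}}{\lambda_sp_{s-1}}\le2S .
$$

Let $R$ be the reflection of $E$ about $\cos\theta|\mathrm{in}\rangle+\sin\theta|\mathrm{out}\rangle$. For $\xi=\alpha\Psi_\partial+\beta\Phi_\partial$, put $v(\xi)=\alpha\Psi_\circ+\beta\Phi_\circ$. Equation (3) and Cauchy–Schwarz give
$$
G(\xi+v(\xi))=R\xi+v(\xi),\qquad \|v(\xi)\|^2\le4S\|\xi\|^2\qquad(\xi\in E). \tag{5}
$$

Apart from the unchanged vector $v(\xi)$, called a *catalyst*, this is the situation of Section 3. The rewarded state is exactly the state that has won all $d$ rounds. The operator $Z$ is the sign flip of layer $d+1$ and needs no query. The angle is set by $\Lambda$, and the bound in (5) holds for every $\Lambda$.

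### 4.3 Removing the catalyst

We cannot prepare $v(\xi)$, but we can make its weight negligible.

Consider an ideal algorithm acting on $E$ and an auxiliary register. It starts from a unit vector $\xi_0$, the product of $|\mathrm{in}\rangle$ and a known state. Its later states are $\xi_k=V_kR^c\xi_{k-1}$ for $1\le k\le n$. Here $R^c$ is $R$ controlled by an auxiliary qubit, and $V_k$ consists of auxiliary operations and controlled uses of $Z$.

Let $G^c$ be $G$ with the same control. By (5) there are interior vectors $v_k$ such that
$$
G^c(\xi_{k-1}+v_k)=R^c\xi_{k-1}+v_k,\qquad\|v_k\|^2\le4S .
$$
Add a stage counter modulo $n$, and define a unitary $\mathcal T$ as follows. First apply $G^c$. Then, on the boundary only, apply $V_k$ when the counter reads $k-1$, and increment the counter. With
$$
w=\sum_{k=1}^{n-1}|k\rangle\xi_k+\sum_{k=1}^n|k-1\rangle v_k,
$$
we have
$$
\mathcal T(|0\rangle\xi_0+w)=|0\rangle\xi_n+w,\qquad\|w\|^2\le n+4nS\le5nS .
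$$

Let $\mathcal P$ be the subspace in which the counter is $0$ and the clock is on the boundary. Then $w\in\mathcal P^\perp$. Form the direct sum of $N$ copies of $\mathcal P$ and one copy of $\mathcal P^\perp$. For $j=1,\dots,N$, apply $\mathcal T$ to the sum of the $j$-th copy and $\mathcal P^\perp$. With a register that indexes the copies, each step is one controlled use of $\mathcal T$. The whole sequence maps
$$
N^{-1/2}(\xi_0\oplus\dots\oplus\xi_0\oplus w)\quad\text{to}\quad N^{-1/2}(\xi_n\oplus\dots\oplus\xi_n\oplus w).
$$
If we start without $w$, we therefore end within $2\|w\|/\sqrt N$ of $\xi_n$ tensored with a uniform index. For $N=\lceil2\cdot10^5nS\rceil$ this distance is at most $0.01$.

Applying this to phase estimation of $RZ$, we conclude that
$$
O(nS)\text{ queries give }|\tilde\theta-\theta|\le\pi/n\text{ with probability at least }3/4. \tag{6}
$$

### 4.4 Calibration and estimation

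> **Algorithm 2: Quantum go-with-the-winners**
>
> **Data:** the oracles, the bounds $\kappa_s$, and an accuracy $\varepsilon$. Put $q_0=1$.
>
> 1. For $t=1,\dots,d$, restrict the environment to its first $t$ rounds and do the following.
>    - For each $\Lambda=2^k/q_{t-1}$ with $-1\le k\le\lceil\log_2(2\kappa_t)\rceil$, estimate $\theta$ within $0.01$ by a median of runs of (6).
>    - Pick a $\Lambda$ whose estimate $\tilde\theta$ lies in $[0.77,0.97]$, and set $q_t=\tan^2\tilde\theta/\Lambda$.
> 2. With all $d$ rounds and $\Lambda=1/q_d$, estimate $\theta$ within $\varepsilon/20$ by (6).
> 3. Return $q_d\tan^2\tilde\theta$.

We use the fact that the derivative $4/\sin2\theta$ of $\ln\tan^2\theta$ is below $5$ on $[0.56,1.01]$.

For step 1, assume that $q_0,\dots,q_{t-1}$ are valid and that the medians at stage $t$ are accurate. We have $p_{t-1}/\kappa_t\le p_t\le p_{t-1}$. Hence $\Lambda p_t$ is at most $1$ for the first value of $\Lambda$ and at least $1$ for the last. Some value therefore has $\Lambda p_t\in[1,2]$. Its angle lies in $[0.785,0.956]$, so an acceptable $\Lambda$ exists. Any acceptable $\Lambda$ gives $|\ln(q_t/p_t)|\le0.05$, so $q_t$ is valid.

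There are $O(d\log(2\kappa))$ medians. With $O(\log(2d\kappa/\delta))$ runs for each, all are accurate with probability at least $1-\delta$. Each run costs $O(S)$ queries.

In step 2 we have $\tan^2\theta\in[1/2,2]$, so $\theta\in[0.615,0.956]$. An error of $\varepsilon/20$ in $\theta$ changes $\ln\tan^2\theta$ by at most $\varepsilon/4$. The output thus has relative error at most $\varepsilon$, and the step costs $O(S/\varepsilon)$ queries.

### 4.5 Sampling a winning run

To sample, we average the powers of $G$. Keep the interior weights of (4), and take $\lambda_0=S$ and $\lambda_{d+1}=S/q_d$. Write
$$
\Psi_t=\sqrt{\lambda_t}\,\phi_t,\qquad m_t=\|\Psi_t\|^2,\qquad W=\sum_{t=0}^{d+1}m_t,\qquad c=\sqrt S/W .
$$
Then $m_0=S$. Each interior $m_s$ is within a factor $2$ of $\sqrt{\kappa_s}$, and $m_{d+1}$ is within a factor $2$ of $S$. Hence $W\le5S$.

Define $\zeta_{d+1}=c\Psi_{d+1}$, and $\zeta_t=c\Psi_t+J_t^\dagger\zeta_{t+1}$ for $1\le t\le d$. Backward induction gives
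$$
J_t^\dagger\zeta_{t+1}=\frac c{\sqrt{\lambda_t}}\sum_{u=t+1}^{d+1}\lambda_u\,\chi_{t,u-1}\qquad(0\le t\le d). \tag{7}
$$
For $t=0$ the right side equals $(1-m_0/W)|0\rangle=|0\rangle-c\Psi_0$. Consequently the vectors
$$
z_t=|t+1\rangle\zeta_{t+1}-|t\rangle J_t^\dagger\zeta_{t+1}\in\mathcal B_t
$$
satisfy
$$
\sum_{t=0}^d z_t=c\Psi-|\mathrm{in}\rangle. \tag{8}
$$

We next bound their size. For $1\le t<u\le d+1$, equation (2) gives $\lambda_u\|\chi_{t,u-1}\|\le m_u\sqrt{\kappa_t/p_{t-1}}$. Together with (7) and $\kappa_t\ge1$, this shows that for $1\le t\le d$,
$$
\max\bigl(\|\zeta_t\|,\|J_t^\dagger\zeta_{t+1}\|\bigr)\le c\sqrt{\frac{\kappa_t}{m_t}}\sum_{u\ge t}m_u\le\sqrt{\frac{S\kappa_t}{m_t}}\le\bigl(2S\sqrt{\kappa_t}\bigr)^{1/2}.
$$
The two boundary terms $J_0^\dagger\zeta_1$ and $\zeta_{d+1}$ have norm at most $1$. The vector $z=\sum_{t\text{ even}}z_t$ has one term in each layer, so $\|z\|^2\le2+2S^2\le4S^2$.

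Apply $(I+R_{\rm odd})/2$ to (8). This projector fixes $\Psi$ and $|\mathrm{in}\rangle$, and it annihilates $z_t$ for odd $t$. Since $Gz=-R_{\rm odd}z$, we get
$$
c\Psi-|\mathrm{in}\rangle=\tfrac12(I-G)z .
$$
The average $C_N=\frac1N\sum_{k=0}^{N-1}G^k$ fixes $\Psi$ and satisfies $C_N(I-G)=(I-G^N)/N$. Therefore
$$
\bigl\|C_N|\mathrm{in}\rangle-c\Psi\bigr\|\le2S/N .
$$

Take $N=\lceil32S/\varepsilon\rceil$. Prepare a uniform superposition over $k$ and apply $G^k$ to $|\mathrm{in}\rangle$. Accept if the register holding $k$ is found in the uniform state and the clock reads $d+1$. The accepted vector is within $\varepsilon/16$ of $c\Psi_{d+1}$. The latter is a positive multiple of $\psi_d$, with norm $c\sqrt{m_{d+1}}\ge1/(5\sqrt2)>1/8$.

We thus accept with probability at least $1/256$, and the normalised output is within $\varepsilon$ of $\psi_d/\sqrt{p_d}$. A constant number of attempts suffices. For an environment of Section 2, measuring this output solves the sampling task.

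We have proved the following.

**Theorem 1.** *Consider any classical or quantum environment with $\kappa_{s,t}\le\kappa_s$ for all $s\le t$. A calibration can be found with probability at least $1-\delta$ using $O(dS\log^2(2d\kappa/\delta))$ queries. Given a calibration, $O(S/\varepsilon)$ queries suffice for either of the following:*

1. *estimating $p_d$ to relative error $\varepsilon$, with probability at least $3/4$;*
2. *preparing a state within distance $\varepsilon$ of $\psi_d/\sqrt{p_d}$, with a declared failure of probability at most $1/3$.*

### 4.6 Comparison with other algorithms

We use the hybrid argument of Bennett et al. (1997). If two oracles differ by at most $\eta$ in operator norm, the final states of a $T$-query algorithm differ by at most $T\eta$. A classical algorithm may draw from $\nu_x$ for any history $x$, and each draw counts as a query. Throughout, $\varepsilon\le1/12$.

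**Estimation.** Assume that every $\kappa_s\ge2$. Let the rounds be independent, with round $s$ rewarded with probability $\rho_s$. Then $\kappa_{s,t}=1/\rho_s$. Compare
$$
\rho_s=1/\kappa_s\qquad\text{and}\qquad\rho'_s=\rho_s(1+\eta_s),\quad\eta_s=3\varepsilon\sqrt{\kappa_s}/S .
$$
Both environments obey the bounds $\kappa_s$, and they share a calibration because $1\le p'_t/p_t\le e^{3\varepsilon}\le2$. On the other hand $p'_d/p_d\ge1+3\varepsilon>(1+\varepsilon)/(1-\varepsilon)$, so an estimator distinguishes them.

Since $\rho_s\le1/2$ and $\rho_s'\le5/8$, the unit vectors $(\sqrt{1-\rho_s},\sqrt{\rho_s})$ and $(\sqrt{1-\rho'_s},\sqrt{\rho'_s})$ are within $\sqrt{\rho_s}\,\eta_s=3\varepsilon/S$ of each other. Preparing them by plane rotations gives the quantum bound $T=\Omega(S/\varepsilon)$. Classically, each draw has Hellinger affinity at least $1-9\varepsilon^2/(2S^2)$. The two transcripts have affinity at least the $T$-th power of this number, which forces $T=\Omega(S^2/\varepsilon^2)$.

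**Sampling.** Let $\kappa\ge40$, and let $d$ be even with $d\ge2\log_2(d\kappa/\varepsilon^2)$. Choose $g=2^K$ such that $h=d\kappa/(16g)$ lies in $[64\varepsilon^2,128\varepsilon^2)$. Then $h\le1$ and $1\le K\le d/2$. Put $r=\kappa/(8g^2)$, so that
$$
h=rgd/2,\qquad r=O\bigl(\varepsilon^4/(d^2\kappa)\bigr).
$$

Each round draws a fair coin and, independently, a bit $b_t$ that equals $1$ with probability $r$. Let $\sigma$ be the first $t\le d/2$ with $b_t=1$, or $\infty$ if there is none. Round $t$ is rewarded if its coin shows heads or if $\sigma\le t<\sigma+K$.

We first check the imbalance. Let $w_t$ be $2$ raised to the number of rounds up to $t$ that lie in $[\sigma,\sigma+K)$. Then $p_t=2^{-t}\mathbb E w_t$ and $1\le\mathbb Ew_t\le1+h\le2$. Moreover,
$$
\|\chi_{s,t}\|^2=2^{s-2t}\,\mathbb E\!\left[\frac{\mathbb E[w_t\mid b_1,\dots,b_s]^2}{w_s}\right].
$$
The event $\sigma>s$ contributes at most $4$ to this expectation. Each event $\sigma=j\le s$ contributes at most $rg^2/\min(g,2^{s-j+1})$, and these terms sum to at most $rg^2+h\le\kappa/8+1$. Hence $\kappa_{s,t}\le4(5+\kappa/8)\le\kappa$.

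Compare this environment with the one that has the same reward rule and $r=0$. The list $q_t=2^{-t}$ calibrates both. In the first, $\mathbb P(\sigma<\infty)\ge rd/4$, so
$$
\mu(\sigma<\infty)=g\,\mathbb P(\sigma<\infty)/\mathbb Ew_d\ge h/4\ge16\varepsilon^2 .
$$
In the second this mass is zero. A correct sampler therefore returns a history with $\sigma<\infty$ with probability at least $\frac23(3\varepsilon)^2=6\varepsilon^2$ in the first case, and at most $\varepsilon^2$ in the second.

The two oracles can be chosen within $2\sqrt r$ of each other. Thus $2T\sqrt r\ge(\sqrt6-1)\varepsilon$, which gives $T=\Omega(d\sqrt\kappa/\varepsilon)$. Classically, coupling the draws gives $Tr\ge5\varepsilon^2$, so $T=\Omega(d^2\kappa/\varepsilon^2)$.

**A bound at every quantum environment.** Fix an environment with $D=\sum_s\sqrt{\kappa_{s,d}-1}>0$. Let $\chi_s^\perp$ be the part of $\chi_{s,d}$ orthogonal to $\phi_s$. From $\langle\chi_{s,d},\phi_s\rangle=p_d$ and (2),
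$$
\|\chi_s^\perp\|^2=(\kappa_{s,d}-1)\,p_d^2/p_{s-1}.
$$
Let $A_s$ be the anti-Hermitian operator of norm $1$ that generates the plane rotation from $\phi_s$ towards $\chi_s^\perp$, with $A_s=0$ if $\chi_s^\perp=0$. Replace every $U_s$ by $e^{\eta A_s}U_s$. This moves $O_e$ by at most $\eta$, and
$$
\frac{\mathrm d\ln p_d}{\mathrm d\eta}\Big|_{\eta=0}=\frac2{p_d}\sum_s\operatorname{Re}\langle\chi_{s,d},A_s\phi_s\rangle=2D .
$$
For $\eta=2\varepsilon/D$, the value of $\ln p_d$ moves by $4\varepsilon+O(\varepsilon^2)$. When $\varepsilon$ is small, an estimator must distinguish the two environments, and so needs $\Omega(D/\varepsilon)$ queries.

These three arguments give our second result.

**Theorem 2.** *Let $\varepsilon\le1/12$. The following bounds hold even when a calibration is supplied.*

1. *For all bounds $\kappa_s\ge2$, estimation needs $\Omega(S/\varepsilon)$ quantum queries and $\Omega(S^2/\varepsilon^2)$ classical queries.*
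2. *For $\kappa_s=\kappa\ge40$ and even $d\ge2\log_2(d\kappa/\varepsilon^2)$, sampling needs $\Omega(d\sqrt\kappa/\varepsilon)$ quantum queries and $\Omega(d^2\kappa/\varepsilon^2)$ classical queries.*
3. *Fix any quantum environment and any neighbourhood of it. For all small enough $\varepsilon$, estimation on that neighbourhood needs $\Omega\bigl(\varepsilon^{-1}\sum_s\sqrt{\kappa_{s,d}-1}\bigr)$ queries.*

Given a calibration, the complexity of estimation is thus $\Theta(S/\varepsilon)$ for quantum algorithms and $\Theta(S^2/\varepsilon^2)$ for classical ones, with no logarithmic factors. Step 2 of Algorithm 2 uses only the bounds on $\kappa_{s,d}$. By part 3, it is asymptotically optimal around every quantum environment for which these numbers are at least $2$ and are known up to a constant factor.

When no calibration is supplied, the total cost remains optimal for $\varepsilon\le1/(d\log^2(2d\kappa))$. For larger $\varepsilon$, our upper and lower bounds differ by a factor of at most $O(d\log^2(2d\kappa))$. In that range we have determined the exponent of $\kappa$ but not that of $d$.

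## 5 Conclusion

The reward-proportional law of a quantum bandit can be carried through any number of rounds at a cost that adds over the rounds instead of multiplying. After calibration, this gives an optimal quadratic speedup of go-with-the-winners for both estimation and sampling. The algorithm holds a single copy of the environment, so it also brings splitting to quantum processes, whose states cannot be duplicated.

Three questions remain. (i) Can the calibration cost be lowered from $\tilde O(dS)$ to $\tilde O(S)$? (ii) How much can be gained from weights that depend on the history as well as on the round? (iii) For Markovian environments, can the same query bounds be reached without storing the whole history?
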